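\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\vx}{\bm x}
\newcommand{\vy}{\bm y}
\newcommand{\vz}{\bm z}
\newcommand{\vv}{\bm v}
\newcommand{\ve}{\bm e}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\dist}{dist}

\title{Primal-Dual Binary Optimization: The Sharp Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PDBO, introduced by Liu et al., solves binary optimization problems heuristically by running gradient descent-ascent on a Lagrangian. It is known to reach an $\epsilon$-binary point in $\mathcal O(1/\epsilon)$ iterations. We prove that the unmodified algorithm needs only $\mathcal O(\log(1/\epsilon))$ iterations, for every objective, initial point and pair of step sizes, whenever the constraint function is smooth, as its default choice is. Under an explicit bound on the primal step size, the iterates converge linearly, and the complexity on $n$ variables with interaction degree $\Delta$ and bounded local weights is $\mathcal O\big(n\Delta\log(1+\frac1{\Delta\epsilon})\big)$. We construct quadratic instances that match this bound in $n$, $\Delta$ and $\epsilon$ simultaneously. Smoothness cannot be dropped: with the entropy constraint function, order $1/(\epsilon\log^2(1/\epsilon))$ iterations can be necessary.
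\end{abstract}

\section{Introduction}

This paper concerns first-order methods for the problem
\begin{equation}\label{eq:bo}
\min_{\vx\in\{0,1\}^n}F(\vx),
\end{equation}
in which $F$ may be any real function of $n$ binary variables. Quadratic $F$ gives \emph{quadratic unconstrained binary optimization} (QUBO), which encodes Max-Cut and many other $\mathcal{NP}$-hard problems~\cite{lucas}.

One family of methods relaxes Problem~\eqref{eq:bo} to the cube $[0,1]^n$ and penalizes fractional values with a single coefficient. Annealing methods~\cite{ichikawa,shen} change this coefficient along a schedule. Exact penalty methods~\cite{yuan,zhou,lizhou} raise it beyond a threshold determined by the gradient of the objective. With nonsmooth penalties, ShaPeak~\cite{zhou} converges linearly or finitely, and APPA~\cite{lizhou} terminates finitely, because its proximal steps are binary once the coefficient is large.

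A second family gives each variable its own Lagrange multiplier and applies \emph{gradient descent-ascent} (GDA), in the spirit of Platt and Barr~\cite{platt}. Chiprut et al.~\cite{chiprut} study the limit points of this approach in binary regression. Since the Lagrangian is nonconvex in the primal variable and linear in the multipliers, rates are harder to obtain. General nonconvex-concave bounds for GDA are polynomial in $1/\epsilon$~\cite{lin}, and linear rates such as that of~\cite{duhu} use convexity.

The closest work is that of Liu et al.~\cite{liu}, whose projected GDA method PDBO performs well on large Max-Cut and MaxSAT benchmarks. Their main convergence result~\cite[Theorem~3.7]{liu} states that PDBO reaches a point of total fractionality at most $\epsilon$ within
\begin{equation}\label{eq:old}
\mathcal O\left(\frac{\|\vy^0-\vy^*\|_1}{\beta\epsilon}\right)
\end{equation}
iterations, where $\beta$ is the dual step size and $\vy^0,\vy^*$ are the initial and limiting multipliers. For bounded local weights this is $\mathcal O(n/\epsilon)$. To our knowledge, no better rate and no lower bound have been published for PDBO. The exact penalty arguments do not apply to it, because its multipliers slow down as the iterates approach a vertex and may never pass the relevant threshold.

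We determine the worst-case complexity of PDBO. The main observation is that a coordinate can remain slightly fractional only while its multiplier is close to one of finitely many critical values. The multipliers are monotone, so each passes such a value at most once. Our contributions are the following.

\begin{itemize}
\item \textbf{Logarithmic Complexity.} For smooth constraint functions and arbitrary step sizes, all but $\mathcal O(\log(1/\epsilon))$ iterates are $\epsilon$-binary. If the primal step is too short to cross $[0,1]$ at once, the bound is $\mathcal O\big(n\Delta\log(1+\frac1{\Delta\epsilon})\big)$ (Theorem~\ref{thm:upper}), and the whole sequence converges linearly (Theorem~\ref{thm:linear}). No convexity or nondegeneracy is assumed.
\item \textbf{A Matching Lower Bound.} There are QUBO instances on which the first $\epsilon$-binary iterate appears only after $\Omega\big(n\Delta\log(1+\frac1{\Delta\epsilon})\big)$ iterations (Theorem~\ref{thm:lower}).
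\item \textbf{The Role of Smoothness.} For the entropy constraint function, \eqref{eq:old} cannot be improved by more than a factor $\log^2(1/\epsilon)$ (Proposition~\ref{prop:entropy}).
\end{itemize}

\section{Preliminaries}

We first fix the objects that describe an instance and measure fractionality.

\begin{definition}[Multilinear Extension]
The \emph{multilinear extension} $f$ of $F$ is the unique polynomial that is affine in each variable and equals $F$ on $\{0,1\}^n$. Indices $i,j$ are \emph{neighbors} if $\partial_i\partial_jf\not\equiv0$. The resulting \emph{interaction graph} has $m$ edges and maximum degree at most $\Delta$, where $\Delta\ge2$. We let $\Theta$ and $M$ be bounds on the local weights:
\[
|\partial_jf(\vx)|\le\Theta,\qquad \sum_{i=1}^n|\partial_i\partial_jf(\vx)|\le M\qquad\text{for all }j\in[n],\ \vx\in[0,1]^n.
\]
\end{definition}

Such bounds exist for every $F$, and $\nabla f$ is $M$-Lipschitz on the cube in the $\ell_1$ norm. For Max-Cut one can take $\Theta$ to be the largest absolute weighted degree and $M=2\Theta$.

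\begin{definition}[Constraint Function]
Following~\cite{liu}, a \emph{constraint function} is a continuous convex $g:[0,1]\to\mathbb R$ with $g(0)=0$ and $g(x)=g(1-x)$, which is differentiable on $(0,1)$ and has $\frac12$ as its only critical point. We call $g$ \emph{smooth} if $\gamma\coloneqq-g'(0)$ is finite and, for some $\ell$,
\[
|g'(x)-g'(0)|\le\ell x\qquad\text{for all }x\in[0,\tfrac12].
\]
\end{definition}

The default choice $g(x)=x^2-x$ of~\cite{liu} is smooth, with $\gamma=1$ and $\ell=2$. So are the polynomials $(2x-1)^{2d}-1$. Except in Proposition~\ref{prop:entropy}, $g$ is assumed smooth throughout. With $\mu\coloneqq-2g(\frac12)>0$, convexity gives
\begin{equation}\label{eq:g}
\mu\min\{x,1-x\}\le-g(x)\le\gamma\min\{x,1-x\},\qquad |g'(x)|\le\gamma.
\end{equation}

\begin{definition}[$\epsilon$-Binary Point~\cite{liu}]
The \emph{fractionality} of $\vx\in[0,1]^n$ is $-\sum_ig(x_i)$. The point is \emph{$\epsilon$-binary} if its fractionality is at most $\epsilon$.
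\end{definition}

\section{Methodology}

Section~\ref{sec:gda} recalls the algorithm, and Section~\ref{sec:conv} develops the upper bounds. Proofs are in Appendix~\ref{app}.

\subsection{Gradient Descent-Ascent}\label{sec:gda}

PDBO operates on the Lagrangian $L(\vx,\vy)\coloneqq f(\vx)+\sum_iy_ig(x_i)$. It is restated, without modification, as Algorithm~\ref{alg}. Here $\Pi$ is the coordinatewise projection onto $[0,1]$, and $\partial_iL$ is the derivative in $x_i$.

\begin{algorithm}[ht]
\caption{PDBO~\cite{liu}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\vx^0\in[0,1]^n$, $\vy^0\in(0,\bar y]^n$, step sizes $\alpha,\beta>0$, tolerance $\delta\in(0,\frac12)$
\FOR{$t=0,1,2,\dots$ and each $i\in[n]$}
\IF{$|x_i^t-\frac12|\le\delta$, $|\partial_iL(\vx^t,\vy^t)|\le2\delta$ and $y_i^t\le0$}
\STATE $x_i^{t+1}\gets\frac12-\delta$ if $x_i^t\le\frac12$, and $x_i^{t+1}\gets\frac12+\delta$ otherwise \hfill(perturbation)
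\ELSE
\STATE $x_i^{t+1}\gets\Pi\big(x_i^t-\alpha\,\partial_iL(\vx^t,\vy^t)\big)$
\ENDIF
\STATE $y_i^{t+1}\gets y_i^t+\beta g(x_i^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $r_t$ be the fractionality of $\vx^t$. We study
\[
\cN(\epsilon)\coloneqq\#\{t\ge0:r_t>\epsilon\}.
\]
This counts \emph{all} iterates that are not $\epsilon$-binary, so it also bounds the index of the first one that is. The letter $C$ denotes constants that depend only on $g,\alpha,\beta,\delta,\bar y,\Theta,M$. In particular, they do not depend on $n$, $m$, $\Delta$, $\epsilon$ or $\vx^0$.

\subsection{Convergence Analysis}\label{sec:conv}

Let $\vv^t\in\{0,1\}^n$ be the vertex nearest to $\vx^t$, with $v_i^t=0$ when $x_i^t=\frac12$. Put $d_i^t\coloneqq|x_i^t-v_i^t|$ and $\rho_t\coloneqq\sum_id_i^t$. By~\eqref{eq:g}, $\mu\rho_t\le r_t\le\gamma\rho_t$.

The starting point is a bound on the multipliers, a variant of~\cite[Proposition~3.3]{liu}. We give a separate proof, which allows for gradient steps too short to leave $[\frac12-\delta,\frac12+\delta]$.

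\begin{proposition}\label{prop:dual}
Let $\delta'\coloneqq\delta\min\{1,\alpha\}$, $B\coloneqq(\Theta+1+1/\alpha)/g'(\frac12+\delta')$ and $Y\coloneqq\max\{\bar y,B+\frac32\beta\mu\}$. Then $|y_i^t|\le Y$ for all $i$ and $t$.
\end{proposition}

Hence $\vy^t$ decreases to a limit $\vy^*$, and summing the dual updates gives
\begin{equation}\label{eq:budget}
\beta\mu\sum_td_i^t\le y_i^0-y_i^*\le2Y,\qquad D\coloneqq\|\vy^0-\vy^*\|_1=\beta\sum_tr_t\le2Yn.
\end{equation}
The identity for $D$ is the source of~\eqref{eq:old} in~\cite{liu}. To go further, we compare each step with the step that would be taken from the nearest vertex,
\[
\vz^t\coloneqq\vv^t-\alpha\nabla_{\vx}L(\vv^t,\vy^t).
\]

\begin{lemma}\label{lem:model}
Let $\kappa\coloneqq1+\alpha(M+\ell Y)+\frac{2\delta(1+2\alpha)}{1-2\delta}$. For each $t$ there is a vector $\ve^t$ with
\[
\vx^{t+1}=\Pi(\vz^t+\ve^t),\qquad\|\ve^t\|_1\le\kappa\rho_t.
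\]
\end{lemma}

The coordinate $z_i^t$ is affine in $y_i^t$ with slope $\pm\alpha\gamma$. Define the \emph{critical value} $\theta_i^t$ by the equation $v_i^t-\alpha\big(\partial_if(\vv^t)+\theta_i^tg'(v_i^t)\big)=v_i^{t+1}$, so that
\begin{equation}\label{eq:crit}
|z_i^t-v_i^{t+1}|=\alpha\gamma\,|y_i^t-\theta_i^t|.
\end{equation}
It depends only on $v_i^t$, $v_i^{t+1}$ and the values $v_j^t$ at the neighbors $j$ of $i$. Thus the set $A_i\coloneqq\{\theta_i^t:t\ge0\}$ has at most $2^{n+1}$ elements. The next lemma charges to these sets every iteration in which $\rho_t$ fails to halve.

\begin{lemma}\label{lem:slow}
Let $\eta>0$, $N\ge\sum_i|A_i|$ and $K\coloneqq\frac{1+2\kappa}{\alpha\gamma}+3\beta\gamma$. The set $S\coloneqq\{t\ge1:\rho_t>\eta,\ \rho_t\ge\rho_{t-1}/2\}$ satisfies
\[
|S|\le\frac{4KN}{\beta\mu}\log\left(1+\frac{D}{2KN\eta}\right).
\]
\end{lemma}

To count the halving iterations, we must limit how quickly $\rho_t$ can grow back.

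\begin{lemma}\label{lem:growth}
Let $\kappa'\coloneqq1+\kappa+\alpha\beta\gamma^2$.
\begin{itemize}
\item[(a)] If $\vv^{t-1}=\vv^t$, then $\rho_{t+1}\le\kappa'(\rho_{t-1}+\rho_t)$.
\item[(b)] If $t\ge2^n$, then $\rho_{t+1}\le n\kappa'\sum_{j=t-2^n}^t\rho_j$.
\end{itemize}
\end{lemma}

These lemmas already give a logarithmic bound. For the sharp dependence on the size of the instance, we use the condition
\begin{equation}\label{eq:step}
\sigma\coloneqq1-\alpha(\Theta+\gamma\bar y)>0.
\end{equation}
It makes explicit the small step size that~\cite{liu} invokes to exclude oscillation between vertices. With the Max-Cut parameters used there ($\alpha=0.025$, $\bar y=6$), it holds when $\Theta<34$. At $\sigma=0$ the iterates need not converge: for $f=0$, $g(x)=x^2-x$, $x^0=0$ and $y^0=1/\alpha$, they alternate between $0$ and $1$.

\begin{lemma}\label{lem:flips}
Under~\eqref{eq:step}, $v_i^{t+1}\ne v_i^t$ implies $d_i^t+d_i^{t+1}\ge\sigma$. For each $i$, this happens at most $\Phi\coloneqq4Y/(\beta\mu\sigma)$ times.
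\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:upper}
Let $g$ be smooth. For every $F$, every initial point and every $\epsilon>0$, Algorithm~\ref{alg} satisfies the following.
\begin{itemize}
\item[(i)] For arbitrary step sizes, $\cN(\epsilon)\le C\,n4^n\log(1+1/\epsilon)$.
\item[(ii)] Under~\eqref{eq:step},
\[
\cN(\epsilon)\le C\,(n+m)\log\left(1+\frac{\|\vy^0-\vy^*\|_1}{(n+m)\,\epsilon}\right),
\quad\text{and hence}\quad
\cN(\epsilon)\le C\,n\Delta\log\left(1+\frac1{\Delta\epsilon}\right).
\]
\end{itemize}
\end{theorem}

Since $\log(1+z)\le z$, part~(ii) recovers~\eqref{eq:old} up to a constant for every $\epsilon$, and it is exponentially smaller as $\epsilon\to0$. We also obtain convergence of the whole sequence, at an asymptotic rate that does not depend on $n$.

\begin{theorem}\label{thm:linear}
Under~\eqref{eq:step}, there is $\vx^*\in\{0,1\}^n$ such that, for all sufficiently large $t$,
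\[
\|\vx^t-\vx^*\|_1\le\frac{\|\vy^t-\vy^*\|_1}{\beta\mu},\qquad
\|\vy^{t+2}-\vy^*\|_1\le\max\Big\{0,1-\frac{\alpha\beta\gamma\mu}{\kappa}\Big\}\|\vy^t-\vy^*\|_1.
\]
\end{theorem}

\begin{remark}
Theorem~\ref{thm:upper}(ii) also bounds the time to reach approximate stationarity. Among the first $2\cN(\epsilon)+2$ iterates, two consecutive ones $\vx^t,\vx^{t+1}$ are $\epsilon$-binary. If $\epsilon<\mu\min\{\sigma/2,\frac12-\delta\}$, they have the same nearest vertex by Lemma~\ref{lem:flips}, and no perturbation occurs between them. Therefore $\|\vx^t-\Pi(\vx^t-\alpha\nabla_{\vx}L(\vx^t,\vy^t))\|_1\le2\epsilon/\mu$ and $\|\nabla_{\vy}L(\vx^t,\vy^t)\|_1\le\epsilon$.
\end{remark}

\section{Worst-Case Instances}

We next show that Theorem~\ref{thm:upper}(ii) is tight and that its smoothness assumption is needed.

\subsection{Results for QUBO}

\begin{theorem}\label{thm:lower}
Let $g(x)=x^2-x$, $\vy^0=\bm1$ and $0<\beta\le\alpha\le\frac1{16}$. There is $c=c(\alpha,\beta)>0$ with the following property. For all integers $n\ge22$ and $3\le\Delta\le n$, and all $0<\epsilon\le cn$, there are a QUBO instance on $n$ variables, with interaction degree at most $\Delta$, $\Theta=6$ and $M=8$, and an initial point $\vx^0$, such that
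\[
r_t>\epsilon\qquad\text{for all }0\le t\le c\,n\Delta\log\left(1+\frac1{\Delta\epsilon}\right).
\]
\end{theorem}

These parameters satisfy~\eqref{eq:step}. On this class, the worst-case time to the first $\epsilon$-binary point and the worst-case value of $\cN(\epsilon)$ therefore both have exact order $n\Delta\log(1+\frac1{\Delta\epsilon})$. Thus the order $n/\epsilon$ given by~\eqref{eq:old} is correct for $\epsilon\ge1/\Delta$, and the growth becomes logarithmic below that accuracy.

In the construction, variables perform \emph{pulses}: they grow geometrically to a height of order $1/\Delta$ and then fall back to zero. Each pulse keeps the fractionality above $\epsilon$ for about $\log\frac1{\Delta\epsilon}$ iterations. Two flips of other variables start order $\Delta$ pulses, timed to peak one after another, and there are order $n$ such pairs of flips. Driving a symmetric network by a clock subnetwork is an idea used for Hopfield networks by \v S\'ima and Orponen~\cite{sima}. The gadgets here are specific to the primal-dual dynamics.

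The initial points in Theorem~\ref{thm:lower} are finely tuned. The factor $\log(1/\epsilon)$, however, already appears on an open set of initial points.

\begin{example}[No Finite Termination]
Let $f(x)=x$, $g(x)=x^2-x$, $\beta\le\alpha\le\frac13$ and $u^t\coloneqq y^t-1$. Suppose $0<x^t\le u^t<\frac12$. Then $x^{t+1}=(1-2\alpha y^t)x^t+\alpha u^t$, so
\[
\alpha u^t\le x^{t+1}\le(1-\alpha)u^t\le(1-\beta)u^t\le u^{t+1}.
\]
By induction, every start with $0<x^0<u^0<\frac12$ gives $\alpha(1-\beta)^tu^0\le x^{t+1}<\frac12$ for all $t$.
\end{example}

\subsection{Results for the Entropy Constraint}

The framework of~\cite{liu} also allows $g(x)=x\log x+(1-x)\log(1-x)$. Its slope is infinite at the endpoints, and the behavior of the algorithm changes accordingly.

\begin{proposition}\label{prop:entropy}
Let $g$ be the entropy function above, $n=1$ and $f(x)=x$. For all $\alpha,\beta>0$ and all sufficiently small $y^0>0$, there is $x^0$ for which the iterates of Algorithm~\ref{alg} stay in $(0,1)$ and $r_t\sim1/(\beta t\log^2t)$. The first $\epsilon$-binary iterate then has index $(1+o(1))/(\beta\epsilon\log^2(1/\epsilon))$ as $\epsilon\to0$.
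\end{proposition}

\section{Conclusions}

With a smooth constraint function, PDBO has logarithmic iteration complexity, and for short primal steps its worst-case order is $n\Delta\log(1+\frac1{\Delta\epsilon})$. Like~\eqref{eq:old}, these results describe the approach to a binary point and do not bound its objective value. We have not determined the optimal dependence on $\alpha$ and $\beta$, nor whether the exponential factor in Theorem~\ref{thm:upper}(i) is needed when~\eqref{eq:step} fails.

\appendix

\section{Proofs}\label{app}

We use two elementary facts without further comment. For $z\ge0$, the function $N\mapsto N\log(1+z/N)$ is non-decreasing. For $c>0$, we have $\log(1+cz)\le\max\{1,c\}\log(1+z)$.

\subsection{Proof of Proposition~\ref{prop:dual}}
\begin{proof}
Each iteration lowers $y_i$ by an amount in $[0,\beta\mu/2]$. If $y_i^t>-B$ for all $t$, we are done. Otherwise let $t$ be the first index with $y_i^t\le-B$, so that $y_i^t\ge-B-\beta\mu/2$.

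Suppose $y_i\le-B$ and $x_i\ge\frac12+\delta'$. Then
\[
\partial_iL\le\Theta-Bg'(\tfrac12+\delta')=-1-1/\alpha<-2\delta.
\]
So the algorithm takes a gradient step, which sets $x_i=1$, and the same argument keeps it there. Symmetrically, if $x_i\le\frac12-\delta'$, then $x_i$ moves to $0$ and stays there.

If $|x_i^t-\frac12|<\delta'$, the next step is either a perturbation or a gradient step whose length before projection exceeds $2\alpha\delta\ge2\delta'$. In both cases $|x_i^{t+1}-\frac12|\ge\delta'$. Therefore $x_i^s\in\{0,1\}$ for all $s\ge t+2$, and $y_i$ never drops below $y_i^{t+2}\ge-B-\frac32\beta\mu$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:model}}
\begin{proof}
We have $\|\nabla f(\vx^t)-\nabla f(\vv^t)\|_1\le M\rho_t$. Smoothness and symmetry give $|g'(x_i^t)-g'(v_i^t)|\le\ell d_i^t$. Hence
\[
\|\vx^t-\alpha\nabla_{\vx}L(\vx^t,\vy^t)-\vz^t\|_1\le(1+\alpha M+\alpha\ell Y)\rho_t.
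\]
In a perturbed coordinate, $x_i^{t+1}=\Pi(x_i^{t+1})$ differs from $x_i^t-\alpha\,\partial_iL(\vx^t,\vy^t)$ by at most $\delta+2\alpha\delta$. There $d_i^t\ge\frac12-\delta$, so this additional error is at most $\frac{2\delta(1+2\alpha)}{1-2\delta}d_i^t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slow}}
\begin{proof}
We measure the progress of the multipliers by
\[
Q_t\coloneqq\sum_{i=1}^n\int_{y_i^{t+1}}^{y_i^t}\frac{ds}{\dist(s,A_i)+K\eta}\ \ge0.
\]

Let $t\in S$. Only coordinates with $x_i^t\in(0,1)$ contribute to $Q_t$. For such a coordinate the projection in Lemma~\ref{lem:model} was inactive, so $x_i^t=z_i^{t-1}+e_i^{t-1}$. By~\eqref{eq:crit} and $\rho_{t-1}\le2\rho_t$,
\[
\alpha\gamma\,|y_i^{t-1}-\theta_i^{t-1}|=|z_i^{t-1}-v_i^t|\le d_i^t+\kappa\rho_{t-1}\le(1+2\kappa)\rho_t.
\]
Also $0\le y_i^{t-1}-y_i^{t+1}\le\beta\gamma(\rho_{t-1}+\rho_t)\le3\beta\gamma\rho_t$. Thus $\dist(s,A_i)\le K\rho_t$ on $[y_i^{t+1},y_i^t]$. Since $\eta<\rho_t$,
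\begin{equation}\label{eq:Q}
Q_t\ge\frac{\beta r_t}{2K\rho_t}\ge\frac{\beta\mu}{2K}\qquad\text{for all }t\in S.
\end{equation}

To bound $\sum_tQ_t$, cut $[y_i^*,y_i^0]$ at the points of $A_i$ and at the midpoints between consecutive points of $A_i$. This gives at most $2|A_i|$ pieces, on each of which $\dist(\cdot,A_i)$ is affine with slope $\pm1$. A piece of length $l$ contributes at most $\log(1+l/(K\eta))$. Over all $i$ there are at most $2N$ pieces, of total length $D$. Jensen's inequality yields
\[
\sum_{t\ge0}Q_t\le2N\log\left(1+\frac D{2KN\eta}\right).
\]
Together with~\eqref{eq:Q}, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}
\begin{proof}
Suppose $s<t$ and $\vv^s=\vv^t$. Then $\|\vz^t-\vz^s\|_1=\alpha\gamma\|\vy^t-\vy^s\|_1\le\alpha\beta\gamma^2\sum_{j=s}^{t-1}\rho_j$. Since $\Pi$ is nonexpansive in $\ell_1$, Lemma~\ref{lem:model} gives
\begin{equation}\label{eq:return}
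\rho_{t+1}\le\|\vx^{t+1}-\vv^{s+1}\|_1\le\|\vz^t-\vz^s\|_1+\kappa\rho_t+\kappa\rho_s+\rho_{s+1}\le\kappa'\sum_{j=s}^t\rho_j.
\end{equation}
Part~(a) is the case $s=t-1$.

For~(b), let $\Sigma\coloneqq\sum_{j=t-2^n}^t\rho_j$. If $\kappa'\Sigma\ge\frac12$, the claim follows from $\rho_{t+1}\le n/2$. Assume $\kappa'\Sigma<\frac12$. By the pigeonhole principle, $\vv^s=\vv^{s'}$ for some $t-2^n\le s<s'\le t$. Applying~\eqref{eq:return} to this pair gives $\|\vx^{s'+1}-\vv^{s+1}\|_1<\frac12$, so $\vv^{s+1}=\vv^{s'+1}$. We may therefore shift the pair forward until $s'=t$. Then~\eqref{eq:return} gives $\rho_{t+1}\le\kappa'\Sigma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flips}}
\begin{proof}
A perturbation does not change $v_i$. Suppose $v_i^t=0$ and $v_i^{t+1}=1$; the other case is symmetric. Then $g'(x_i^t)\in[-\gamma,0]$ and $y_i^t\le\bar y$, so $-\partial_iL(\vx^t,\vy^t)\le\Theta+\gamma\bar y$. Hence
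\[
d_i^t+d_i^{t+1}=1-(x_i^{t+1}-x_i^t)\ge\sigma.
\]
By~\eqref{eq:budget}, the number of changes of $v_i$ is at most $\frac2\sigma\sum_td_i^t\le\Phi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Put $\eta\coloneqq\epsilon/\gamma$ and $U\coloneqq\{t:\rho_t>\eta\}$, so that $\cN(\epsilon)\le|U|$. Let $S\subseteq U$ be as in Lemma~\ref{lem:slow}. Define
\[
P_0\coloneqq\rho_0,\qquad P_t\coloneqq\max\{\rho_t,P_{t-1}/2\},\qquad\psi_t\coloneqq\log_2\max\{1,P_t/\eta\}.
\]
Note that $\rho_{t-j}\le2^jP_t$ for $0\le j\le t$.

Suppose that $\Gamma\ge1$ and that $E$ is a set of at most $J$ indices, containing $0$, such that
\begin{equation}\label{eq:Gamma}
\rho_t\le\Gamma P_{t-1}\qquad\text{for all }t\notin E.
\end{equation}
For $t\ge1$ there are four cases.
\begin{itemize}
\item If $t\notin U$, then $P_t\le\max\{\eta,P_{t-1}\}$, so $\psi_t\le\psi_{t-1}$.
\item If $t\in U\setminus S$, then $\eta<\rho_t<P_{t-1}/2=P_t$, so $\psi_t=\psi_{t-1}-1$.
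\item If $t\in S\setminus E$, then $\psi_t\le\psi_{t-1}+\log_2\Gamma$.
\item If $t\in S\cap E$, then $\psi_t\le\psi_{t-1}+\log_2(1+\rho_t/\eta)$.
\end{itemize}
Both $\psi_0$ and the indicator of $0\in U$ are at most $\log_2(1+\rho_0/\eta)$. Since $\psi_t\ge0$, summing the four cases gives
\begin{equation}\label{eq:master}
\begin{aligned}
|U|&\le(1+\log_2\Gamma)|S|+2\sum_{t\in E}\log_2(1+\rho_t/\eta)\\
&\le(1+\log_2\Gamma)|S|+2J\log_2\left(1+\frac D{\beta\mu\eta J}\right).
\end{aligned}
\end{equation}
The last step uses Jensen's inequality and $\sum_t\rho_t\le D/(\beta\mu)$.

\textbf{Part (i).} By Lemma~\ref{lem:growth}(b), condition~\eqref{eq:Gamma} holds with $E=\{0,\dots,2^n\}$, $J=2^n+1$ and $\Gamma=n\kappa'2^{2^n+1}$. Thus $1+\log_2\Gamma\le C2^n$. Lemma~\ref{lem:slow} with $N=n2^{n+1}$, together with $D\le2Yn$, gives $|S|\le Cn2^n\log(1+1/\epsilon)$. Substituting into~\eqref{eq:master} proves~(i).

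\textbf{Part (ii).} By Lemma~\ref{lem:growth}(a), condition~\eqref{eq:Gamma} holds with
\[
\Gamma=3\kappa',\qquad E=\{0,1\}\cup\{t\ge2:\vv^{t-2}\ne\vv^{t-1}\}.
\]
Lemma~\ref{lem:flips} gives $|E|\le2+n\Phi$. It also shows that the restriction of $\vv^t$ to the neighbors of $i$ takes at most $1+\Phi\deg(i)$ values during the run. The pair $(v_i^t,v_i^{t+1})$ takes at most four values, so $\sum_i|A_i|\le4n+8\Phi m$.

We may therefore take $N=J=(4+8\Phi)(n+m)$ in Lemma~\ref{lem:slow} and~\eqref{eq:master}, which gives the first bound. The second follows from $n+m\le n\Delta$ and $D\le2Yn$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\begin{proof}
By Lemma~\ref{lem:flips}, $\vv^t$ is eventually equal to a fixed vertex $\vx^*$, and $\rho_t\to0$ by~\eqref{eq:budget}. Put $W_t\coloneqq\|\vy^t-\vy^*\|_1=\beta\sum_{s\ge t}r_s$. The first inequality is $\beta\mu\rho_t\le W_t$.

For the second, reflect coordinates so that $\vx^*=\bm0$. For large $t$ we have $z_i^t=\alpha(\gamma y_i^t-\partial_if(\bm0))$, which decreases to a limit $z_i^*$. Since $\vx^t\to\bm0$ and $\ve^t\to\bm0$, Lemma~\ref{lem:model} forces $z_i^*\le0$.

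If $z_i^*<0$, then $x_i^t=0$ and $y_i^t=y_i^*$ for all large $t$. If $z_i^*=0$, then, because $x_i^{t+1}<1$,
\[
\alpha\gamma(y_i^t-y_i^*)=z_i^t\le x_i^{t+1}+|e_i^t|.
\]
Summing over $i$ and using $\kappa\ge1$, we obtain
\[
\alpha\gamma W_t\le\rho_{t+1}+\kappa\rho_t\le\frac\kappa{\beta\mu}(W_t-W_{t+2}),
\]
which rearranges to the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In this subsection all constants depend only on $\alpha$ and $\beta$. We build the instance from \emph{units}. Unit $j$ consists of two variables $x_j,x_j'$ with equal initial values, and it has a \emph{bias} $h_j$. Distinct units may be joined by \emph{couplings} $w_{ij}=w_{ji}$. The objective is the multilinear quadratic
\[
f=-\sum_j\big(h_j(x_j+x_j')+5x_jx_j'\big)-\sum_{i<j}w_{ij}(x_ix_j+x_i'x_j').
\]
By symmetry, the two variables of a unit remain equal, and so do their multipliers. All multipliers will stay in $[\frac12,1]$, so no perturbation occurs. A unit with state $x$, multiplier $y$ and \emph{input} $I=h_j+\sum_iw_{ij}x_i$ then evolves by
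\begin{equation}\label{eq:unit}
x^+=\Pi(x+\alpha\varphi),\qquad y^+=y-\beta x(1-x),\qquad\varphi\coloneqq I+y+(5-2y)x.
\end{equation}
We call $\varphi$ the \emph{force}. The unit contributes $2x(1-x)$ to $r_t$, which is at least $x$ when $x\le\frac12$.

\paragraph{Clocks.}
A \emph{clock} consists of two units joined by a coupling of $2$. They are a \emph{timer}, with state $u_t$ and bias $-1$, and a \emph{switch}, with state $s_t$, bias $-2$ and $s_0=0$. Put $T_0\coloneqq3\lceil1/\alpha\rceil$ and $\xi\coloneqq1/(1+2\alpha)$.

\begin{lemma}\label{lem:clock}
For every integer $T>T_0$ there is $u_0\in[0,1]$ such that $s_t$ is non-decreasing and
\[
s_t=0\ \text{ for }t<T-T_0,\qquad s_{T-1}=\xi,\qquad s_t=1\ \text{ for }t\ge T.
\]
Both multipliers stay in $[\frac12,1]$. The trajectory is unchanged if the switch receives an extra input $\nu_t$ with $|\nu_t|\le\frac12$ for all $t$ and $\nu_t=0$ for $T-T_0\le t<T$.
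\end{lemma}

\begin{proof}
Write the input as $I=-1+I'$, where $I'=2s_t$ for the timer and $I'=2u_t-1$ for the switch. Suppose a unit has $I'\ge0$ and $0\le1-y\le x/2$. Then $\varphi\ge I'+2x$, and
\[
1-y^+\le\frac x2+\alpha x(1-x)\le\frac12\min\{1,x+2\alpha x\}\le\frac{x^+}2,
\]
so the bound on $1-y$ persists. This applies to the timer at all times, and hence $u_t$ is non-decreasing. The switch keeps state $0$ and multiplier $1$ while $u_t\le\frac12$, and the same argument applies to it afterwards. Thus $s_t$ is non-decreasing, and both multipliers are at least $\frac12$.

If $u_t>\frac14$, the timer gains at least $\alpha/2$ per step until it reaches $1$. From then on the switch gains at least $\alpha$ per step until it reaches $1$. Therefore
\begin{equation}\label{eq:fire}
u_t>\tfrac14\quad\Longrightarrow\quad s_{t+T_0}=1.
\end{equation}
The value $s_{T-1}$ is continuous in $u_0$. It is $0$ for $u_0=0$ and $1$ for $u_0=1$, so we can choose $u_0$ with $s_{T-1}=\xi$. Then $u_{T-1}>\frac12$, and $s_T\ge\min\{1,(1+2\alpha)\xi\}=1$.

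For $t<T-T_0$, \eqref{eq:fire} shows that $u_t\le\frac14$, so the switch is at $0$ with force at most $-\frac12$. For $t\ge T$ it is at $1$ with force at least $2$. In both ranges the projection absorbs the extra input.
\end{proof}

\paragraph{Pulses.}
Put $\omega\coloneqq1+\alpha\beta/2$ and $H\coloneqq1+\lceil2/(\alpha\beta)\rceil$. In the next lemma, subscripts denote time.

\begin{lemma}\label{lem:pulse}
Let $0<a\le1/(8H)$ and $\hat y\in[\frac34,1]$, and let $k\ge1$ be an integer. There are $x_0>0$ and $p\in[1,4]$ such that a unit started at $(x_0,\hat y)$ with constant input $I=-\hat y-px_0$ satisfies:
\begin{itemize}
\item[(a)] $a2^{t-k}\le x_t\le a\omega^{t-k}$ for $0\le t\le k$;
\item[(b)] $x_t\le a$ for all $t$, and $x_t=0$ for $t\ge k+H$;
\item[(c)] the total decrease of its multiplier lies in $[\beta a/2,Ha]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal K\coloneqq\prod_{t=0}^k[0,a\omega^{t-k}]$. For $(x_0,\dots,x_k)\in\mathcal K$ define
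\[
b_t\coloneqq\beta(1-x_t),\qquad y_t\coloneqq\hat y-\sum_{s<t}b_sx_s,\qquad\lambda_t\coloneqq5-2y_t.
\]
We have $x_t\le\frac18$ and $\sum_{s<k}x_s\le a/(\omega-1)\le Ha\le\frac18$. Hence $b_t\in[\frac78\beta,\beta]$, $y_t\in[\frac12,1]$, $\lambda_t\in[3,4]$ and $\lambda_{t+1}\le\lambda_t+b_t/4$. Starting from $p_k\coloneqq\lambda_k$, define backwards
\[
G_t\coloneqq\frac{1+\alpha(\lambda_t+b_t)}{1+\alpha p_{t+1}},\qquad p_t\coloneqq\lambda_t-\frac{G_t-1}\alpha.
\]
If $1\le p_{t+1}\le\lambda_{t+1}$, then $b_t\le\alpha\le\frac1{16}$ gives
\[
\frac\beta2\le\frac{\frac34b_t}{1+4\alpha}\le\frac{G_t-1}\alpha=\frac{\lambda_t+b_t-p_{t+1}}{1+\alpha p_{t+1}}\le\frac{\lambda_t-1+\alpha}{1+\alpha}\le\lambda_t-1.
\]
By backward induction, $1\le p_t\le\lambda_t$ and $\omega\le G_t\le2$ for all $t<k$.

Consequently $(x_t)_{t\le k}\mapsto\big(a/\prod_{s=t}^{k-1}G_s\big)_{t\le k}$ is a continuous map of $\mathcal K$ into itself. By Brouwer's theorem it has a fixed point. This sequence satisfies~(a), $x_k=a$ and $x_{t+1}=G_tx_t$.

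We check that it is a trajectory. The definitions imply $G_tp_{t+1}=p_t+b_t$, so $y_t+p_tx_t$ does not depend on $t$. Take $p\coloneqq p_0$, so that this common value is $-I$. The force at time $t\le k$ is then $\varphi_t=(\lambda_t-p_t)x_t$. Hence $x_t+\alpha\varphi_t=G_tx_t=x_{t+1}$ for $t<k$, as~\eqref{eq:unit} requires, and $\varphi_k=0$.

Now continue~\eqref{eq:unit} beyond time $k$. For constant input,
\[
\varphi_{t+1}-\varphi_t=(y_{t+1}-y_t)(1-2x_{t+1})+(5-2y_t)(x_{t+1}-x_t).
\]
Thus $x_{k+1}=a$ and $\varphi_{k+1}=-\beta a(1-a)(1-2a)\le-\beta a/2$. By induction, $x_t$ and $\varphi_t$ are non-increasing for $t\ge k$. From time $k+1$ on, the state therefore loses at least $\alpha\beta a/2$ per step until it reaches $0$, where it stays. This proves~(b).

Finally, the multiplier loses at least $\beta a(1-a)\ge\beta a/2$, and at most $\beta\sum_tx_t\le2\beta Ha\le Ha$.
\end{proof}

\paragraph{Starting a pulse with two clocks.}
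Call a unit \emph{at rest} if it has state $0$, multiplier $\hat y\in[\frac34,1]$, and a constant input giving force $-R$ with
\begin{equation}\label{eq:rest}
\beta a/2\le R\le(H+4)a.
\end{equation}
Fix an integer constant $k_0\ge1$ with $(1/\alpha+4)\omega^{-k_0}\le(1-\xi)^2\beta/2$. Given $k\ge k_0$, take $x_0$ and $p$ from Lemma~\ref{lem:pulse}. Take two clocks set to times $T$ and $T+1$, and couple the resting unit to their switches with weights $w$ and $-w'$ respectively, where
\[
w'\coloneqq\frac{(1/\alpha+p)x_0}{1-\xi},\qquad w\coloneqq R-px_0+w'.
\]
Since $x_0\le a\omega^{-k_0}$, we have $0<w'\le(1-\xi)\beta a/2$ and $0<w\le R+w'\le(H+5)a$. Provided the clocks follow Lemma~\ref{lem:clock}, the unit behaves as follows.
\begin{itemize}
\item For $t<T$ its force is at most $-R+\xi w\le-(1-\xi)R+w'\le0$, so it stays at $0$.
\item At $t=T$ the switches have states $1$ and $\xi$. The force is $-R+w-\xi w'=x_0/\alpha$, so the unit is at $(x_0,\hat y)$ at time $T+1$.
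\item For $t\ge T+1$ both switches are at $1$, and its input is $(-R-\hat y)+w-w'=-\hat y-px_0$.
\end{itemize}
So the unit performs exactly the pulse of Lemma~\ref{lem:pulse}, with its peak at time $T+1+k$. When it has returned to $0$, its force is $-px_0$ minus the decrease of the multiplier. By Lemma~\ref{lem:pulse}(c), this again satisfies~\eqref{eq:rest}. The unit is therefore at rest again, as long as its multiplier is at least $\frac34$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Define the constants
\[
a_0\coloneqq\frac1{8(H+5)},\qquad t_0\coloneqq T_0+k_0+2,\qquad\tau_0\coloneqq t_0+H,\qquad\epsilon_0\coloneqq a_02^{-\tau_0}.
\]

\textbf{Step 1: the instance.} Let $q\ge1$, $b\ge2$ and $\tau\ge\tau_0$ be integers, and put $a\coloneqq a_0/q$. Create $b$ blocks of $q$ \emph{pulse units}, each with bias $-1-a$ and initial state $0$. These units are at rest with $R=a$.

There are $bq$ rounds, indexed by $l=0,\dots,bq-1$. Round $l$ acts on block $l\bmod b$ and has two clocks of its own, set to times $T^{(l)}\coloneqq T_0+1+lq\tau$ and $T^{(l)}+1$. Taking the rounds in order, couple these two switches to the $j$-th unit of the block, for $j=1,\dots,q$, so as to start a pulse with $k=k_0+j\tau$. Each pulse unit takes part in $q$ rounds. Its multiplier thus loses at most $qHa\le\frac18$ in total and stays above $\frac34$, as required.

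Finally, add one isolated unit that performs the pulse of Lemma~\ref{lem:pulse} from time $0$, with $\hat y=1$ and $k=t_0$.

The instance has $5bq+1$ units, hence $10bq+2$ variables. A variable has degree $2q+1$ in a pulse unit, $q+2$ in a switch and $2$ in a timer. Each coupling between a switch and a pulse unit has size at most $(H+5)a=1/(8q)$, so these couplings have total size at most $\frac14$ at any unit. It follows that $\Theta=6$ and $M=8$ are valid bounds, and that the extra input to any switch is at most $\frac14$ in absolute value.

\textbf{Step 2: the parts do not interfere.} The pulses of round $l$ have returned to $0$ by time $T^{(l)}+1+k_0+q\tau+H$. The next round on the same block is $l+b$, and
\[
T^{(l+b)}-T_0\ge T^{(l)}+q\tau+\tau_0-T_0>T^{(l)}+1+k_0+q\tau+H.
\]
So while a pulse is in progress, the switches of all later rounds on its block are at $0$, and those of all earlier rounds are at $1$. Conversely, the pulse units coupled to the switches of round $l$ are all at $0$ during $T^{(l)}-T_0\le t\le T^{(l)}$. This is what Lemma~\ref{lem:clock} requires for both clocks. The trajectories described above thus jointly satisfy~\eqref{eq:unit}, with all multipliers in $[\frac12,1]$. They are therefore the iterates of Algorithm~\ref{alg}.

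\textbf{Step 3: fractionality.} The $j$-th pulse of round $l$ peaks at time $t_0+(lq+j)\tau$. By Lemma~\ref{lem:pulse}(a), its state lies in $(a2^{-\tau},a]$ during the $\tau$ iterations ending at the peak. These windows cover $t_0<t\le t_0+bq^2\tau$. The isolated unit has its state in the same interval for $0\le t\le t_0$. Hence
\begin{equation}\label{eq:cover}
r_t>a_02^{-\tau}/q\qquad\text{for all }0\le t\le bq^2\tau.
\end{equation}
The instance can be padded with isolated variables that start at $0$ and appear in $f$ as $+x_i$. Such variables never move.

\textbf{Step 4: the case $\epsilon\le\epsilon_0$.} Choose
\[
q\coloneqq\left\lfloor\min\left\{\frac{\Delta-1}2,\frac{n-2}{20},\frac{\epsilon_0}\epsilon\right\}\right\rfloor,\qquad
b\coloneqq\left\lfloor\frac{n-2}{10q}\right\rfloor,\qquad
\tau\coloneqq\left\lfloor\log_2\frac{a_0}{q\epsilon}\right\rfloor.
\]
Then $q\ge1$, $b\ge2$ and $\tau\ge\tau_0$. The instance has at most $n$ variables and degree at most $\Delta$. By~\eqref{eq:cover}, $r_t>\epsilon$ for all $t\le bq^2\tau$.

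We have $bq=\Omega(n)$, and $q=\Omega(\min\{\Delta,1/\epsilon\})$ because $\Delta\le n$. Since $\tau\ge\tau_0$ and $q\le\Delta$, also $\tau=\Omega(\log(2+\frac1{\Delta\epsilon}))$. Treating $\Delta\epsilon\le1$ and $\Delta\epsilon>1$ separately shows that
\[
\min\{\Delta,1/\epsilon\}\log\left(2+\frac1{\Delta\epsilon}\right)\ge(\log2)\,\Delta\log\left(1+\frac1{\Delta\epsilon}\right).
\]
Thus $bq^2\tau=\Omega\big(n\Delta\log(1+\frac1{\Delta\epsilon})\big)$.

\textbf{Step 5: the case $\epsilon_0<\epsilon\le\epsilon_0n/44$.} Let $\chi\coloneqq\lceil\epsilon/\epsilon_0\rceil\le2\epsilon/\epsilon_0\le n/22$. Take $\chi$ disjoint copies of the instance from Step~4 with $\lfloor n/\chi\rfloor\ge22$ variables, degree $3$ and accuracy $\epsilon_0$. Then $r_t>\chi\epsilon_0\ge\epsilon$ during the first $\Omega(n/\chi)=\Omega(n/\epsilon)$ iterations. Since $n/\epsilon\ge n\Delta\log(1+\frac1{\Delta\epsilon})$, the proof is complete.
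\end{proof}

\subsection{Proof of Proposition~\ref{prop:entropy}}
\begin{proof}
Here $\partial_xL(x,y)=1+y\log\frac x{1-x}$. For $y>0$, the set
\[
\mathcal J(y)\coloneqq\{x\in(0,1):|\partial_xL(x,y)|\le\tfrac12\}
\]
is a compact subinterval of $(0,e^{-1/(2y)})$ whose endpoints are continuous in $y$. Take $y^0$ so small that $x<\alpha/2$ and $\beta|g(x)|\le y/2$ whenever $0<y\le y^0$ and $x\in\mathcal J(y)$.

Consider the unprojected update $(x^+,y^+)=(x-\alpha\,\partial_xL,\ y+\beta g(x))$. For $x\in\mathcal J(y)$ it gives $0<y^+<y$. It sends the left endpoint of $\mathcal J(y)$ to a point above $\alpha/2$, hence to the right of $\mathcal J(y^+)$. It sends the right endpoint to a negative point, hence to the left of $\mathcal J(y^+)$.

By induction and the intermediate value theorem, there are nested compact intervals $\mathcal J(y^0)=\mathcal I_0\supseteq\mathcal I_1\supseteq\cdots$ with two properties. First, every $x^0\in\mathcal I_t$ has $x^s\in\mathcal J(y^s)$ for all $s\le t$. Second, one endpoint of $\mathcal I_t$ leads to the left endpoint of $\mathcal J(y^t)$, and the other leads to the right endpoint. Choose $x^0\in\bigcap_t\mathcal I_t$. Along its orbit $x^t\in(0,1)$ and $y^t>0$, so neither projection nor perturbation is active. The orbit is therefore a run of Algorithm~\ref{alg}.

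We have $y^t\to0$. Otherwise $x^t$ would remain in a compact subset of $(0,1)$, and $y^t$ would tend to $-\infty$. Put $w_t\coloneqq1/y^t$. Then
\[
\partial_xL(x^t,y^t)=(x^t-x^{t+1})/\alpha=\mathcal O(e^{-w_t/2}),
\]
so $\log\frac{x^t}{1-x^t}=-w_t+o(1)$. It follows that $x^t\sim e^{-w_t}$, $r_t\sim w_te^{-w_t}$, and
\[
w_{t+1}-w_t=\frac{\beta r_tw_t^2}{1-\beta r_tw_t}\sim\beta w_t^3e^{-w_t}\to0.
\]
By the mean value theorem, the increments of $e^{w_t}/w_t^3$ tend to $\beta$. Hence $e^{w_t}/w_t^3\sim\beta t$ and $w_t\sim\log t$, which gives $r_t\sim1/(\beta t\log^2t)$. Since every $r_t$ is positive, inverting this relation yields the index of the first $\epsilon$-binary iterate.
\end{proof}

\end{document}
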